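# Minimax estimation of finite-dimensional non-autonomous Koopman families from one noisy trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Koopman eigenvalues and modes of a non-autonomous system are those of a two-parameter family of operators. We study how accurately this family can be learned from $T$ steps of one trajectory observed in Gaussian noise. We assume that $d\ge2$ observables span an invariant subspace on which the family is uniformly bounded in both time directions, that the one-step matrix is a $C^\beta$ function of rescaled time, and that the trajectory is persistently exciting on windows of length $L\asymp T^\gamma$. If $\beta(1-\gamma)\le1$, and in particular under Lipschitz drift, no estimator is uniformly consistent, even for the eigenvalues and even without noise. If $\beta(1-\gamma)>1$, $\gamma<1/2$ and $d\ge3$, the minimax error over all pairs of times is $T^{-\alpha+o(1)}$, where
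$$\alpha=\min\Big\{\beta(1-\gamma)-1,\ \frac{\beta}{2\beta+3},\ \frac{1-\gamma}{2}\Big\}.$$
A polynomial-time algorithm with a data-driven delay window attains this rate, up to an arbitrarily small power of $T$, without knowing $\beta$. For $\beta\le2$ we determine the risk up to constants for every $\gamma$. For a class that allows a bounded number of transversal eigenvalue crossings, the exponent is $\min\{(\beta-1)/2,1/4\}$ when $\beta>1$ and $d\ge3$.

**Key words.** Koopman operator family, dynamic mode decomposition, non-autonomous system, minimax rate, adiabatic theorem

**MSC codes.** 37M10, 37C60, 62G20, 93E12

## 1. Introduction

Dynamic mode decomposition (DMD) [18, 19] fits a linear model to snapshots of a dynamical system. When the observables span an invariant subspace of the Koopman operator, the fitted matrix represents that operator. It then gives the frequencies, growth rates and coherent structures of the system, and it predicts trajectories other than the one observed.

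For autonomous systems, much is known about the effect of sensor noise. The bias of DMD can be computed and corrected [6]. Separated undamped frequencies can be estimated at the optimal rate $T^{-3/2}$, up to logarithms, by subspace methods [7].

For non-autonomous systems, the single operator is replaced by a family $\mathcal K^{t,s}$ [13, 14]. Maćešić, Črnjarić-Žic and Mezić [13] posed the task of computing its spectrum from one sequence of snapshots, and multiplied DMD matrices obtained on moving stencils. They showed that a continuously varying system produces an error that survives refinement of the time step, and they removed it by choosing observables adapted to the system. Online DMD [25] tracks the one-step matrix. Periodic systems can be reduced to autonomous ones by sampling at the period [17].

Liu, Liu, Tong and Jiang [12] addressed the noisy non-autonomous problem. They estimate the eigenvalues and modes of $\mathcal K^{t_k,0}$ with an ensemble Kalman filter and time-delay observations. Under linearization and boundedness hypotheses, they bound the average data misfit by the average noise and the average parameter drift. Their analysis leaves open whether the eigenvalues and modes themselves can be recovered, at what rate, and with how many delays.

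Several neighboring problems have a statistical theory. These include time-varying autoregressions driven by process noise [15], nonparametric autonomous differential equations [20], and the recovery of chirps and their frequencies [2, 9]. Error bounds for separating oscillatory components are given in [4, 5]. All of these concern local quantities. The operator $\mathcal K^{t_T,0}$ is a product of $T$ unknown matrices, each seen acting on only one vector, so local errors of size $1/T$ may already be fatal. To our knowledge, neither a convergence rate nor a lower bound was known for it under nonparametric drift.

In this article we give both, for uniformly bounded families on a finite-dimensional invariant subspace. Slow drift alone turns out to be insufficient. Two systems whose matrices change by $O(1/T)$ per step can share a persistently exciting trajectory while their Koopman eigenvalues differ by a constant. Under excitation on windows of bounded length, any Hölder smoothness $\beta>1$ restores consistency, and the minimax error is then of exact order
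$$T^{1-\beta}+T^{-\beta/(2\beta+3)}(\log T)^{(\beta+1)/(2\beta+3)}.$$
The two terms exchange roles at $\beta=\sqrt{3/2}$. We also find the exponents under weaker excitation and through eigenvalue crossings. The matrices need not be normal or commute.

The method avoids multiplying one-step estimates. It splits the observed trajectory into $d$ parts, each of which is almost a solution over the whole record. These parts form a fundamental matrix, so the statistical error enters only at the two endpoints. The splitting relies on the iterated diagonalization of adiabatic theory [1, 10, 16].

Section 2 fixes the model and Section 3 describes the estimator. Section 4 states the results, and Section 5 presents the systems that limit the accuracy. Proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Koopman operator family on an invariant subspace

Let $\Psi^{t,s}$ be the flow of a non-autonomous system and let $\mathcal K^{t,s}g=g\circ\Psi^{t,s}$. Suppose that the components of an $\mathbb R^d$-valued observable $g$ span a $d$-dimensional invariant subspace. At the sampling times we then have $\mathcal K^{t_k,t_l}g=M_{k,l}\,g$ for a matrix $M_{k,l}$. Its eigenvalues are Koopman eigenvalues, its right eigenvectors are Koopman modes, and its left eigenvectors give Koopman eigenfunctions [13].

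Write $x_k$ for the value of $g$ at time $t_k$ along one trajectory. Our model is
$$x_{k+1}=A_kx_k,\qquad A_k=A(k/T),\qquad y_k=x_k+\xi_k, \tag{2.1}$$
where $A:[0,1]\to\mathbb R^{d\times d}$ and the $\xi_k\sim\mathcal N(0,\sigma^2\mathrm{Id})$ are independent. We observe $y_0,\dots,y_T$. The target is the whole family
$$M_{k,l}=A_{k-1}\cdots A_l,\qquad M_{l,k}=M_{k,l}^{-1},\qquad 0\le l\le k\le T.$$

### 2.2. Smoothness and excitation

For $\beta>0$ let $p=\lceil\beta\rceil-1$. The norm $\|A\|_{C^\beta}$ is the maximum of the sup norms of $A,\dots,A^{(p)}$ and the $(\beta-p)$-Hölder seminorm of $A^{(p)}$. Thus $\beta=1$ means Lipschitz. Matrix norms are operator norms.

**Assumption 2.1.** $\|A\|_{C^\beta}\le R$, $|x_0|\le R$, and $\|M_{k,l}\|\le R$ for all $0\le k,l\le T$.

Let $\mathcal S_\beta$ be the set of such systems $(A,x_0)$. The last condition excludes exponential growth, and it excludes modes that decay and disappear under the noise.

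An interval $J$ is a set of consecutive integers, and $|J|$ is its cardinality. We call $J$ *exciting* if
$$\frac1{|J|}\sum_{k\in J}x_kx_k^{\mathsf T}\succeq R^{-1}\mathrm{Id}. \tag{2.2}$$
Let $\mathcal S_\beta(L)$ consist of the systems in $\mathcal S_\beta$ for which every interval of $L$ points in $[0,T]$ is exciting. This says that noise-free DMD is well conditioned on stencils of length $L$. The minimax risk of a class $\mathcal S$ is
$$\mathcal R(\mathcal S)=\inf_{\widehat M}\ \sup_{\mathcal S}\ \mathbb E\max_{k,l}\|\widehat M_{k,l}-M_{k,l}\|.$$

Throughout, $d\ge2$, $\beta$, $R$, $\sigma>0$ and an auxiliary parameter $\epsilon\in(0,1/20]$ are fixed, and $T$ is sufficiently large. Constants $c,C$ may depend on these parameters, but not on $T$, $L$ or the system.

## 3. Koopman family estimation by splitting the trajectory

Assume $L\le T^{1/2-5\epsilon}$ and put
$$q=\lceil12/\epsilon\rceil,\qquad n_0=\lfloor T^{1/2-2\epsilon}\rfloor,\qquad \Delta=T^{-1/2+4\epsilon}.$$

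### 3.1. Initialization

Cover the record by consecutive blocks of $n_0$ points, letting the last block overlap its predecessor. On the block starting at $a$, compute
$$F(\omega)=\frac1{n_0}\sum_{m=0}^{n_0-1}e^{-i\omega m}y_{a+m},\qquad \omega\in\tfrac{2\pi}T\mathbb Z\pmod{2\pi}.$$
Choose $\hat\omega_1,\dots,\hat\omega_d$ in turn. Each maximizes $|F|$ among the frequencies at distance at least $\Delta$ from those already chosen. Relabel them to minimize the total distance to the frequencies of the preceding block. The pilot components on the block are
$$\check u_{j,k}=F(\hat\omega_j)e^{i\hat\omega_j(k-a)}. \tag{3.1}$$

### 3.2. Regression on a delay window

Let $J$ be an interval with first point $b$. For $k\in J$ set
$$\check\varphi_j(k)=\log\big(\check u_{j,b}^*\check u_{j,k}/|\check u_{j,b}|^2\big).$$
Use the principal branch at the first two points. Afterwards choose the branch so that second differences have imaginary part in $(-\pi,\pi]$. An undefined value is set to zero. Let $\hat\varphi_j$ be the least-squares polynomial fit of degree $q$ to $\check\varphi_j$. Regression on an unwrapped phase is a classical device [22].

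Next solve
$$\min_{\pi_1,\dots,\pi_d}\ \sum_{k\in J}\Big|y_k-\sum_{j=1}^de^{\hat\varphi_j(k)}\pi_j(k)\Big|^2 \tag{3.2}$$
over $\mathbb C^d$-valued polynomials of degree at most $q^2$. For a minimizer $(\hat\pi_j)$, let $\widehat X^J_k$ be the matrix with columns $e^{\hat\varphi_j(k)}\hat\pi_j(k)$. The unknown coefficients enter (3.2) linearly, so this step is an exact Kalman filter for a constant state with a flat prior.

### 3.3. Choice of delay coordinates

Let $J(k,n)$ be the $n$ points ending at $k$, or the first $n$ points of the record if too few precede $k$. Given an integer $K$, set $n_1=2KL$. Let $\mathcal N$ be the set of numbers $2^in_1$, $i\ge0$, not exceeding $T^{1-\epsilon}/L$. Following Lepski [11], let $\hat n_k$ be the largest $n\in\mathcal N$ such that
$$\big\|\widehat X_k^{J(k,n)}-\widehat X_k^{J(k,n')}\big\|\le\tau\sqrt{\log T/n'}\qquad\text{for all }n'\in\mathcal N,\ n'\le n. \tag{3.3}$$

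**Algorithm 1.**

*Input:* $y_0,\dots,y_T$ and the parameters $L,R,\epsilon,K,\tau$.

1. Compute the pilot components (3.1).
2. Solve (3.2) on $J(k,n)$ for every $k$ and every $n\in\mathcal N$.
3. Select $\hat n_k$ by (3.3) and put $\widehat\Phi_k=\widehat X_k^{J(k,\hat n_k)}$.
4. Put $\widehat M_{k,l}=\operatorname{Re}(\widehat\Phi_k\widehat\Phi_l^{-1})$. Replace it by $0$ if it is undefined or its norm exceeds $2R$.

*Output:* the matrices $\widehat M_{k,l}$, with their eigenvalues and eigenvectors.

The algorithm uses only Fourier sums and linear algebra, and its cost is polynomial in $T$.

## 4. Analysis results

### 4.1. Uniformly excited systems

Three quantities govern the error:
$$r_1=T(L/T)^\beta,\qquad r_2=T^{-\frac\beta{2\beta+3}}(\log T)^{\frac{\beta+1}{2\beta+3}},\qquad r_3=\sqrt{L/T}.$$

**Theorem 4.1.** *There are $K$ and $\tau$, depending only on $d,R,\sigma,\epsilon$, with the following property. Let $\beta\ge1$, $L\le T^{1/2-5\epsilon}$ and $r_1\le1$. For every system in $\mathcal S_\beta(L)$, with probability at least $1-T^{-2}$, Algorithm 1 satisfies*
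$$\max_{k,l}\|\widehat M_{k,l}-M_{k,l}\|\le C\,(r_1+r_2+T^\epsilon r_3). \tag{4.1}$$
*The same bound holds in expectation.*

The proof is in Appendix A.1. The next theorem shows that all three terms are needed.

**Theorem 4.2.** *Let $\beta>0$, $d<L\le T$ and $R\ge R_0(d,\beta)$.*

*(a) We have $\mathcal R(\mathcal S_\beta(L))\ge c\min\{1,r_1+r_2\}$. This also holds for estimating only the spectra of the $M_{k,0}$, with the largest Hausdorff distance over $k$ as the loss.*

*(b) If $d\ge3$ and $L\le T^{1/2-5\epsilon}$, then $\mathcal R(\mathcal S_\beta(L))\ge c\,r_3$.*

*(c) If the data are noise-free, then $\mathcal R(\mathcal S_\beta(L))\asymp\min\{1,r_1\}$, and the lower bound again holds for the spectra.*

The proof is in Appendix A.2.

**Corollary 4.3.** *Let $R\ge R_0$, $d<L\le T$ and $L\asymp T^\gamma$.*

*(a) If $\beta(1-\gamma)\le1$, then $\mathcal R(\mathcal S_\beta(L))\asymp1$.*

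*(b) If $\beta(1-\gamma)>1$, $\gamma<1/2$ and $d\ge3$, then*
$$\mathcal R(\mathcal S_\beta(L))=T^{-\min\{\beta(1-\gamma)-1,\ \beta/(2\beta+3),\ (1-\gamma)/2\}+o(1)}.$$

*(c) If $\beta\le2$ or $\gamma<3/(2\beta+3)$, then $\mathcal R(\mathcal S_\beta(L))\asymp\min\{1,r_1+r_2\}$ for every $d\ge2$.*

*Proof.* Parts (a) and (b) follow from the two theorems, since the zero estimator has risk at most $R$ and $\epsilon$ is arbitrary. In (c) we may assume $\beta(1-\gamma)>1$, and then either hypothesis gives $\gamma<1/2$. If $\gamma<3/(2\beta+3)$, then $T^\epsilon r_3\le r_2$ for small $\epsilon$. Otherwise $\beta\le2$ and $(\beta-\frac12)(1-\gamma)\le\frac32\cdot\frac47<1$, so $T^\epsilon r_3\le r_1$ for small $\epsilon$. ∎

The term $r_1$ measures what one trajectory cannot reveal even without noise. The term $r_2$ is the cost of reading a smooth phase in noise, and its exponent is familiar from chirp estimation [2]. Theorem 4.1 shows that this cost is paid only once for a product of up to $T$ matrices. The term $r_3$ comes from avoided eigenvalue crossings.

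**Remark 4.4.** Suppose $M_{k,l}$ has an eigenvector matrix with condition number $\kappa$. By the Bauer–Fike theorem and continuity, its eigenvalues can be matched with those of $\widehat M_{k,l}$ to within $2d\kappa$ times the right side of (4.1). For orthogonal $A$ we have $\kappa=1$. If $\kappa$ is bounded, the modes of simple eigenvalues at a fixed distance from the rest of the spectrum converge at the same rate.

### 4.2. Systems with eigenvalue crossings

When two eigenvalues cross transversally, their distance $m$ steps away from the crossing is of order $m/T$. Excitation there takes about $T/m$ steps, and about $\sqrt T$ steps at the crossing itself. This motivates the following condition.

**Assumption 4.5.** There is a nonempty set $\mathcal T\subset[0,T]$ of at most $R$ points such that every interval $J\subset[0,T]$ with
$$|J|\ge\frac{RT}{\sqrt T+\operatorname{dist}(J,\mathcal T)}$$
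is exciting.

Let $\mathcal C_\beta$ be the set of systems satisfying Assumptions 2.1 and 4.5. The set $\mathcal T$ is unknown to the estimator.

**Theorem 4.6.** *For $\beta>1$, $d\ge3$ and $R\ge R_0(d,\beta)$,*
$$\mathcal R(\mathcal C_\beta)=T^{-\min\{(\beta-1)/2,\ 1/4\}+o(1)}.$$
*The upper bound also holds for $d=2$.*

The proof is in Appendix A.3. Consistency for every $\beta>1$ therefore survives crossings, although the exponent $\beta-1$ is halved. The estimator for this theorem searches over the class, and we make no claim about its computational cost.

## 5. Examples

We now describe the systems behind the lower bounds. Put $Q=e_2e_1^{\mathsf T}-e_1e_2^{\mathsf T}$ and $S=e_2e_2^{\mathsf T}$. Fix a smooth function $0\le\chi\le1$, supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. We will use the following interpolation fact: if $H\ge1$ and $\|f^{(i)}\|_\infty\le CH^{i-\beta}$ for $0\le i\le\lceil\beta\rceil$, then $\|f\|_{C^\beta}\le C'$.

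### 5.1. Growth that the trajectory does not see

Let $\Omega$ be block diagonal, generating planar rotations through the angles $2\pi j/L$, $1\le j\le d/2$, with an additional zero entry if $d$ is odd. Let $x_0$ equal the first coordinate vector in each block. The *base system* is $A\equiv e^\Omega$. Since $L>d$, its Gram matrix (2.2) on any $L$ consecutive points is at least $\frac12\mathrm{Id}$. Also $e^{L\Omega}=\mathrm{Id}$.

With $a=\min\{1,r_1\}/T$, define
$$\widetilde A(t)=e^{(Tt+1)\Omega}e^{aS}e^{-Tt\Omega},\qquad\text{so that}\qquad\widetilde M_{k,l}=e^{k\Omega}e^{a(k-l)S}e^{-l\Omega}.$$
Since $Sx_0=0$, the two systems have the same trajectory. The $i$th derivative of $\widetilde A-e^\Omega$ is $O((T/L)^{i-\beta})$, and $\|\widetilde M_{k,l}\|\le e$. Hence both systems belong to $\mathcal S_\beta(L)$.

At $k=L\lfloor T/L\rfloor\ge T/2$, however, $M_{k,0}=\mathrm{Id}$, while $\widetilde M_{k,0}$ has the eigenvalue
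$$e^{ak}\ge1+\tfrac12\min\{1,r_1\}. \tag{5.1}$$
Thus a bound on the data misfit cannot by itself give a bound on the eigenvalues under Lipschitz drift.

### 5.2. An avoided crossing

This is a rotational form of the Landau–Zener model [24]. Let $K_1$ be a large constant depending on $d$, and let $L\to\infty$. On $\mathbb R^3$, let $A(t)$ be the exponential of the cross-product matrix of
$$(K_1/L,\ 0,\ t-\tfrac12).$$
All derivatives of $A$ are bounded. Put $s(z)=(z/T-\frac12)L/K_1$ and $\langle s\rangle=\sqrt{1+s^2}$. Then $A(z/T)$ is the rotation through the angle $K_1\langle s\rangle/L$ about the axis $\mathbf n(z)=(1,0,s)/\langle s\rangle$.

We compare it with $\widetilde A=GAG^{-1}$, where $G=\mathrm{Id}+\eta e_3e_3^{\mathsf T}$. The axis is close to $\pm e_3$ except during about $T/L$ steps. We will show that, for suitable initial states, only those steps help to distinguish the two systems.

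In higher dimensions we *pad* the system with constant planar rotations through fixed distinct angles in $[2,3]$, and with the scalar $-1$ if needed. Each added block starts from a unit vector.

### 5.3. A true crossing

Let $A(t)=e^{(t-1/2)Q}$ and $x_0=e_1$ in the plane, padded as above. The planar propagator is
$$N(k)=e^{\Theta(k)Q},\qquad\Theta(z)=\frac{z(z-1-T)}{2T}.$$
The Kusmin–Landau inequality [8] states that $|\sum e^{i\theta_k}|\le C/\omega$ if the increments of $\theta_k$ are monotone and lie in $[\omega,2\pi-\omega]$. Applying it on each side of $T/2$, and counting the points within $\sqrt T$ of $T/2$ trivially, gives
$$\Big|\sum_{k\in J}e^{2i\Theta(k)}\Big|\le\frac{CT}{\sqrt T+\operatorname{dist}(J,T/2)}.$$
The oscillating sums involving padded blocks are $O(1)$. So the system belongs to $\mathcal C_\beta$ for large $R$, with $\mathcal T=\{T/2\}$.

For $\beta>1$, set $a(z)=T^{-\beta/2}\chi((z-T/2)/\sqrt T)$ and
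$$\widetilde A(t)=A(t)N(Tt)e^{a(Tt)S}N(Tt)^{-1}.$$
On the support of $a$ we have $\Theta'=O(T^{-1/2})$ and $\Theta''=1/T$. Hence the $i$th derivative of $\widetilde A-A$ is $O(T^{(i-\beta)/2})$. Moreover $\widetilde M_{k,0}=M_{k,0}\exp(\sum_{m<k}a(m)S)$. Both systems therefore lie in $\mathcal C_\beta$ and share their trajectory, while
$$\|\widetilde M_{T,0}-M_{T,0}\|\ge cT^{(1-\beta)/2}. \tag{5.2}$$

## 6. Conclusion

For a uniformly bounded Koopman family on an invariant subspace, with excitation scale $T^\gamma$ and $\gamma<1/2$, uniformly consistent estimation from one noisy trajectory is possible exactly when $\beta(1-\gamma)>1$. For $d\ge3$ we found the minimax exponent, and also the exponent in the presence of boundedly many crossings.

Three questions remain. With noise, the risk of $\mathcal S_\beta(L)$ is undetermined for $\beta>2$ and $1/2\le\gamma<1-1/\beta$. We do not know whether $r_3$ is needed for $d=2$. Finally, we have not shown that the ensemble filter of [12] attains these rates.

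## Appendix A. Proofs

We use standard facts about polynomials of bounded degree on $n$ consecutive integers, for $n$ larger than a constant. Their maximum and root mean square are comparable. Their increments are at most $C/n$ times their maximum. Least-squares projection onto them is bounded in the maximum norm. All three follow by rescaling and equivalence of norms.

### A.1. Proof of the upper bound

For later use we work on any interval $Z\subset[0,T]$ with $|Z|\ge\sqrt T$. We assume that the system is in $\mathcal S_\beta$ with $\beta\ge1$, that $L\le T^{1/2-5\epsilon}$, and that all subintervals of $Z$ with $L$ points are exciting. The constructions of Section 3 are applied to the record on $Z$.

For an arbitrary noise sequence, put
$$\nu(n)=\frac1n\sup_{J,\theta}\Big|\sum_{k\in J}e^{i\theta(k)}\xi_k\Big|,\qquad\delta_n=n(n/T)^\beta+T^{-9}.$$
The supremum is over intervals $J\subset Z$ with $|J|\le n$ and real polynomials $\theta$ of degree at most $q$. Call $n$, or an interval of $n$ points in $Z$, *admissible* if $n\le\min\{|Z|,T^{1-\epsilon}/L\}$ and $\delta_n\le T^{-\epsilon}$.

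**Proposition A.1.** *For a sufficiently large constant $K$, there are matrices $\Phi_k$, $k\in Z$, with $\|\Phi_k^{\pm1}\|\le C$ and*
$$\|\Phi_k-M_{k,l}\Phi_l\|\le C\big(|Z|(L/T)^\beta+T^{-8}\big),\qquad k,l\in Z. \tag{A.1}$$
*If $\nu(n_0)\le T^{-2\epsilon}$, then, after one permutation of the columns common to all $k$ and $n$,*
$$\|\widehat X_k^{J(k,n)}-\Phi_k\|\le C(\delta_n+\nu(n)) \tag{A.2}$$
*for all $k\in Z$ and all admissible $n\ge n_1$. Neither $K$ nor the constant in (A.2) depends on $\beta$.*

*Proof of Theorem 4.1.* Take $Z=\{0,\dots,T\}$. The coefficients of $\theta$ matter only modulo $2\pi$. Rounding them to multiples of $T^{-q-2}$ changes each sum in $\nu$ by $O(T^{-1}\max_k|\xi_k|)$ and leaves polynomially many sums. A Gaussian union bound therefore gives, with probability at least $1-T^{-2}$,
$$\nu(n)\le C\sqrt{\log T/n}\qquad\text{for all }n.$$
We work on this event. Since $3\epsilon<1/4$, we have $\nu(n_0)\le T^{-2\epsilon}$.

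Let $n_\circ$ be the largest $n\in\mathcal N$ with $\delta_n\le\sqrt{\log T/n}$. It exists because $\delta_{n_1}\sqrt{n_1}\le Cr_1L^{3/2}/T+o(1)=o(1)$. Every $n\le n_\circ$ in $\mathcal N$ is admissible. Indeed, $\delta_n\le2T^{-1/2}$ if $n\le T^{1/4}$, and $\delta_n\le T^{-1/8}\sqrt{\log T}$ otherwise.

For these $n$, the left side of (A.2) is at most $\frac\tau2\sqrt{\log T/n}$ if $\tau$ is large enough. Thus $n_\circ$ satisfies (3.3), so $\hat n_k\ge n_\circ$ and
$$\|\widehat\Phi_k-\Phi_k\|\le\tfrac32\tau\sqrt{\log T/n_\circ}.$$
Put $n_*=(T^{2\beta}\log T)^{1/(2\beta+3)}$, so that
$$\sqrt{\log T/n_*}=n_*(n_*/T)^\beta=r_2. \tag{A.3}$$
Since $n_\circ\ge c\min\{n_*,T^{1-\epsilon}/L\}$, we get $\|\widehat\Phi_k-\Phi_k\|\le C(r_2+T^\epsilon r_3)=o(1)$. Together with (A.1), this proves (4.1), because the column permutation cancels in $\widehat\Phi_k\widehat\Phi_l^{-1}$.

Taking real parts and truncating do not increase the error. The error is always at most $3R$, which gives the bound in expectation. ∎

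Proposition A.1 rests on five lemmas, whose constants do not depend on $\beta$. We use the following perturbation fact.

**(P)** Let $\Lambda$ be diagonal with entries at mutual distance at least $g$, and let $\|E\|\le c_dg$ for a small $c_d$. The eigenvalues of $\Lambda+E$ are simple and lie within $\|E\|$ of those of $\Lambda$. Its spectral projections satisfy $\Pi_j=e_je_j^{\mathsf T}+O(\|E\|/g)$. The matrix $W=[\Pi_1e_1,\dots,\Pi_de_d]=\mathrm{Id}+O(\|E\|/g)$ diagonalizes it and depends analytically on $(\Lambda,E)$.

This follows from the Neumann series for the resolvent, integrated over circles of radius $g/2$.

**Lemma A.2.** *(a) For any system in $\mathcal S_\beta$, any time $a$, and $|m|\le\sqrt T$, we have $\|A_a^m\|\le C$. If also $0\le a+m\le T$, then $x_{a+m}=A_a^mx_a+O(m^2/T)$. All eigenvalues of $A_a$ have modulus $1+O(T^{-1/2})$.*

*(b) For $a\in Z$, the eigenvalues $\lambda_{j,a}$ of $A_a$ are simple and at mutual distance at least $c/L$. The spectral projections satisfy $\|\Pi_{j,a}\|\le C$ and $|\Pi_{j,a}x_a|\ge c$.*

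*Proof.* (a) For $m\ge0$ choose $[b,b+m]\subset[0,T]$ containing $a$. Then $M_{b,b+m}A_a^m$ is the ordered product of the $m$ factors
$$M_{b,k+1}A_aM_{k,b}=\mathrm{Id}+O(m/T),\qquad b\le k<b+m.$$
This product and its inverse are $\mathrm{Id}+O(m^2/T)$. All three claims follow.

(b) We use the averaging argument of [21]. For $m=\lfloor\sqrt T\rfloor$, the Hilbert norm $|v|_*^2=m^{-1}\sum_{i<m}|A_a^iv|^2$ is uniformly equivalent to $|v|^2$, and $|A_av|_*^2=|v|_*^2(1+O(1/m))$. By polar decomposition, $A_a=B+O(T^{-1/2})$ with $B$ unitary for this norm.

Let $\zeta_j$ be the eigenvalues of $B$, and let $w_j^*$ be the coordinate functionals of an orthonormal eigenbasis. On an exciting interval of $L$ points containing $a$,
$$w_j^*x_k=\zeta_j^{k-a}w_j^*x_a+O(L/\sqrt T).$$
Testing (2.2) with $w_j$ gives $|w_j^*x_a|\ge c$. For $j\ne l$, test it with the functional $w_j^*/(w_j^*x_a)-w_l^*/(w_l^*x_a)$, whose norm is at least $c$. This gives $c\le L|\zeta_j-\zeta_l|+o(1)$. Since $T^{-1/2}=o(1/L)$, (P) transfers the conclusions from $B$ to $A_a$. ∎

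Label the eigenvalues by continuity along $Z$. For $|k-a|\le cT/L$, (P) gives
$$\lambda_{j,k}-\lambda_{j,a}=O(|k-a|/T),\qquad\Pi_{j,k}-\Pi_{j,a}=O(L|k-a|/T). \tag{A.4}$$
Put $u_{j,k}=\Pi_{j,k}x_k$ and $U_k=[u_{1,k},\dots,u_{d,k}]$. Then $\|U_k^{\pm1}\|\le C$. The arguments of the $\lambda_{j,k}$ are also at mutual distance at least $c/L$ on the circle.

The next lemma is a discrete-time version of adiabatic iteration [1, 16].

**Lemma A.3.** *Let $g\asymp1/L$ and $\varrho\asymp T/L$. Let $\mathcal D_\varrho$ be the complex $\varrho$-neighborhood of a real interval or point. Suppose $\Lambda$ and $E$ are analytic on $\mathcal D_\varrho$, that $\Lambda$ is bounded and diagonal with entries at mutual distance at least $g$, and that $\|E\|\le c_dg$. Then there are an analytic $W$ and an analytic diagonal $\Lambda^\sharp$ such that, on $\mathcal D_{\varrho/2}$,*
$$(\Lambda+E)(z)W(z)=W(z+1)\Lambda^\sharp(z)+O(T^{-10}),$$
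$$g\|W(z)-\mathrm{Id}\|+\|\Lambda^\sharp(z)-\Lambda(z)\|\le C_d\|E(z)\|+\frac{CL^2}T\sup_{|z'-z|\le\varrho/2}\|E(z')\|.$$

*Proof.* Start from $\Lambda_0=\Lambda$ and $E_0=E$. By (P), write $(\Lambda_i+E_i)W_i=W_i\Lambda_{i+1}$ with $\Lambda_{i+1}$ diagonal, and set
$$E_{i+1}(z)=\big(W_i(z+1)^{-1}W_i(z)-\mathrm{Id}\big)\Lambda_{i+1}(z).$$
Then $(\Lambda_i+E_i)(z)W_i(z)=W_i(z+1)(\Lambda_{i+1}+E_{i+1})(z)$. Cauchy's estimate for $W_i-\mathrm{Id}$ gives
$$\|E_{i+1}(z)\|\le\frac C{g\varrho}\sup_{|z'-z|\le\varrho/(4q)}\|E_i(z')\|.$$
Here $1/(g\varrho)\le CL^2/T\le CT^{-10\epsilon}$. So the gaps stay above $g/2$, and $q$ steps can be carried out on $\mathcal D_{3\varrho/4}$. Take $W=W_0\cdots W_{q-1}$ and $\Lambda^\sharp=\Lambda_q$, and sum the bounds from (P). ∎

**Lemma A.4.** *Let $I$ be admissible, with $n=|I|$ and $a=\min I$. There is a matrix solution $X^I_{k+1}=A_kX^I_k$ whose columns sum to $x_k$. There are also complex scalar polynomials $\varphi_j$ and vector polynomials $p_j$, of degree at most $q$, such that on $I$:*

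*(i) $X^I_ke_j=e^{\varphi_j(k)}p_j(k)+O(\delta_n)$.*

*(ii) $u_{j,k}=e^{\varphi_j(k)}u_{j,a}+O(T^{-\epsilon})$ and $p_j(k)=u_{j,a}+O(T^{-\epsilon})$. In particular $|e^{\varphi_j(k)}|\asymp1$ and $X_k^I=U_k+O(T^{-\epsilon})$.*

*(iii) $e^{\varphi_j(k+1)-\varphi_j(k)}=\lambda_{j,a}+O(T^{-\epsilon}/L)$, and the second differences of $\varphi_j$ are $O(1/T)$.*

*Proof.* Let $P(z)$ be the Taylor polynomial of degree $\lceil\beta\rceil-1$ of $A(z/T)$ at $a$. Then $U_a^{-1}P(z)U_a=\Lambda+E(z)$, where $\Lambda=\operatorname{diag}(\lambda_{j,a})$ and $\|E(z)\|\le C|z-a|/T$ for $|z-a|\le T$.

Apply Lemma A.3 on the disc of radius $\varrho=c'T/L$ about $a$, with $c'$ small. Write $V=U_aW$ and $\Lambda^\sharp=\operatorname{diag}(\mu_j)$. On $I$ we have $W=\mathrm{Id}+O(T^{-\epsilon})$, $\mu_j=\lambda_{j,a}+O(T^{-\epsilon}/L)$, and
$$A_kV(k)=V(k+1)\Lambda^\sharp(k)+O(\delta_n/n). \tag{A.5}$$

Put $h_k=V(k)^{-1}x_k$. By (A.4),
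$$u_{j,k}=\Pi_{j,a}x_k+O(T^{-\epsilon})=h_{j,k}u_{j,a}+O(T^{-\epsilon}).$$
Hence $|h_{j,k}|\asymp1$ and $h_{j,a}=1+O(T^{-\epsilon})$. Now (A.5) gives $h_{j,k+1}=\mu_j(k)h_{j,k}(1+O(\delta_n/n))$, so
$$h_{j,k}=(1+O(\delta_n))\,h_{j,a}\prod_{a\le m<k}\mu_j(m).$$
The matrix $Y_k=V(k)\operatorname{diag}\big(h_{j,a}\prod_{a\le m<k}\mu_j(m)\big)$ is therefore bounded, and $A_kY_k=Y_{k+1}+O(\delta_n/n)$.

Define $X_k^I=M_{k,a}Y_a$. Its columns sum to $M_{k,a}V(a)h_a=x_k$. Since the propagators are bounded, $X_k^I=Y_k+O(\delta_n)$ on $I$.

On the disc of radius $\varrho/2$, the function $\log\mu_j$ is analytic and varies by $O(1/L)$. Its derivative near $I$ is thus $O(1/T)$. Define $\varphi_j$ by requiring that $\varphi_j(a)=0$ and that $\varphi_j(z+1)-\varphi_j(z)$ be the Taylor polynomial of degree $q-1$ of $\log\mu_j$ at $a$. Let $p_j$ be the Taylor polynomial of degree $q$ of $h_{j,a}V(z)e_j$. Both Taylor remainders are $O((n/\varrho)^q)=O(T^{-12})$ for $|z-a|\le n+2$. Claims (i)–(iii) follow. ∎

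**Lemma A.5.** *If $\nu(n_0)\le T^{-2\epsilon}$, then after one relabeling, $\check u_{j,k}=u_{j,k}+O(T^{-\epsilon})$ for all $k\in Z$.*

*Proof.* Consider the block starting at $a$, and put $\omega_j=\arg\lambda_{j,a}$. By Lemma A.2 and (A.4), $u_{j,k}=e^{i\omega_j(k-a)}u_{j,a}+O(T^{-2\epsilon})$ on this block. Hence
$$F(\omega)=\sum_ju_{j,a}D(\omega_j-\omega)+O(T^{-2\epsilon}),\qquad D(\theta)=\frac1{n_0}\sum_{m<n_0}e^{im\theta}.$$
For $|\theta|\le\pi$ we have $|D(\theta)|\le\pi/(n_0|\theta|)$ and $1-|D(\theta)|\ge c\min\{1,n_0^2\theta^2\}$. A term with $|\omega_j-\omega|\ge\Delta/2$ therefore contributes $O(T^{-2\epsilon})$. The gaps between the $\omega_j$ are at least $cT^\epsilon\Delta$.

Suppose the peaks chosen so far are within $\Delta/2$ of distinct $\omega_j$. The grid point nearest to any unused $\omega_j$ is available, and $|F|\ge|u_{j,a}|-CT^{-2\epsilon}\ge c$ there. So the next peak $\hat\omega$ is within $\Delta/2$ of some $\omega_l$, which must be unused. Comparison with the grid point nearest $\omega_l$ gives $|D(\omega_l-\hat\omega)|\ge1-CT^{-2\epsilon}$. Hence
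$$n_0|\hat\omega-\omega_l|\le CT^{-\epsilon},\qquad F(\hat\omega)=u_{l,a}+O(T^{-\epsilon}).$$
This proves the claim on one block. Between consecutive blocks the frequencies move by $O(n_0/T)$. Both this drift and the estimation error are $o(1/L)$, so the labels are matched correctly. ∎

**Lemma A.6.** *There is a constant $K$ such that, if $\nu(n_0)\le T^{-2\epsilon}$, $I$ is admissible, $J\subset I$ and $|J|\ge KL$, then*
$$\max_{k\in J}\|\widehat X_k^J-X_k^I\|\le C\big(\delta_{|I|}+\nu(|J|)\big).$$

*Proof.* Let $\varphi_j,p_j$ be given by Lemma A.4 for $I$, and let $b=\min J$.

*Approximation.* By Lemmas A.4(ii) and A.5,
$$\check\varphi_j(k)=\varphi_j(k)-\varphi_j(b)+2\pi i\,m_k+O(T^{-\epsilon})$$
for some integers $m_k$. The branch rule and Lemma A.4(iii) force the second differences of $m_k$ to vanish. The polynomial fit thus reproduces all terms except the last one. At integer points we get
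$$e^{\hat\varphi_j}=e^{\varphi_j-\varphi_j(b)+\psi_j},$$
where $\psi_j$ is a polynomial of degree at most $q$ and $|\psi_j|\le CT^{-\epsilon}$ on $J$. Truncating the series of $e^{-\psi_j}$ after $q$ terms gives polynomials $\pi_j$ of degree at most $q^2$ with
$$X_k^Ie_j=e^{\hat\varphi_j(k)}\pi_j(k)+O(\delta_{|I|}),\qquad k\in J. \tag{A.6}$$

*Conditioning.* For $j\ne l$, put $z_k=e^{i\operatorname{Im}(\varphi_j(k)-\varphi_l(k))}$ and $\zeta_k=z_{k+1}/z_k$. Lemma A.4(iii) gives $|\zeta_k-1|\ge c/L$ and $|\zeta_{k+1}-\zeta_k|\le C/T$. Write $z_k=(z_{k+1}-z_k)/(\zeta_k-1)$ and sum by parts. On any subinterval of $J$ this gives
$$\Big|\sum z_k\Big|\le CL+C|J|L^2/T\le CL.$$
Each $e^{\hat\varphi_j}$ equals $e^{i\operatorname{Im}\varphi_j}$ times a sequence of bounded variation whose modulus is comparable to $1$. Let $\rho_1,\dots,\rho_d$ be vector polynomials of degree at most $q^2$, and put $H=\max_j\max_J|\rho_j|$. Another summation by parts yields
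$$\sum_{k\in J}\Big|\sum_je^{\hat\varphi_j(k)}\rho_j(k)\Big|^2\ge(c|J|-CL)H^2\ge\tfrac c2|J|H^2 \tag{A.7}$$
once $K$ is large.

*Regression error.* Take $\rho_j=\hat\pi_j-\pi_j$ and $f=\sum_je^{\hat\varphi_j}\rho_j$. The columns of $X^I_k$ sum to $x_k$. By (A.6), $f$ is therefore the orthogonal projection of $\xi+O(\delta_{|I|})$ onto the regression space. Summing the noise term by parts gives
$$\sum_J|f_k|^2=\Big|\sum_Jf_k^*\big(\xi_k+O(\delta_{|I|})\big)\Big|\le C|J|H\big(\nu(|J|)+\delta_{|I|}\big).$$
Combining this with (A.7) and (A.6) finishes the proof. ∎

*Proof of Proposition A.1.* Let $I,I'$ be admissible with $|I\cap I'|\ge KL$. Apply Lemma A.6 to the noise-free data on $J=I\cap I'$, once for $I$ and once for $I'$. The same $\widehat X^J$ appears both times, so
$$\|X_k^I-X_k^{I'}\|\le C(\delta_{|I|}+\delta_{|I'|}) \tag{A.8}$$
on $J$. The difference is a solution and the propagators are bounded. Hence (A.8) holds at all times, with a larger constant.

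The length $n_1$ is admissible, because $\delta_{n_1}\le n_1^2/T+T^{-9}$. Write $X^{[k]}=X^{J(k,n_1)}$ and $\Phi_k=X_k^{[k]}$. Lemma A.4(ii) gives $\|\Phi_k^{\pm1}\|\le C$.

If $|k-l|\le KL$, the windows $J(k,n_1)$ and $J(l,n_1)$ share at least $KL$ points. Any two times in $Z$ are joined by at most $C|Z|/L$ such steps. By (A.8),
$$\|\Phi_k-M_{k,l}\Phi_l\|=\|X_k^{[k]}-X_k^{[l]}\|\le C\frac{|Z|}L\,\delta_{n_1},$$
which proves (A.1). For (A.2), apply Lemma A.6 with $I=J=J(k,n)$, and then (A.8) with $I'=J(k,n_1)$. ∎

**Corollary A.7.** *Suppose two systems satisfy the assumptions of this subsection with the same $Z$ and $L$, and $|\tilde x_k-x_k|\le\eta\le T^{-2\epsilon}$ on $Z$. Then for $k,l\in Z$,*
$$\|\widetilde M_{k,l}-M_{k,l}\|\le C\big(\eta+|Z|(L/T)^\beta+T^{-8}\big).$$

*Proof.* Use the data $y=\tilde x$. For the first system $\nu\le\eta$, and for the second $\nu=0$. By Proposition A.1, the matrix $\widehat X_k^{J(k,n_1)}(\widehat X_l^{J(l,n_1)})^{-1}$ is within the stated distance of both propagators. ∎

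### A.2. Proof of the lower bounds and the noise-free case

We use the inequalities of Le Cam and Fano in the following form [23, Chapter 2]. Suppose $N\ge2$ systems have targets at mutual distance at least $\eta$. Suppose their data laws have Kullback–Leibler divergence at most $c_0\log N$ from a common law, where $c_0$ is a small absolute constant. Then the minimax risk is at least $c\eta$. In model (2.1), the divergence between two systems is $\sum_k|\tilde x_k-x_k|^2/(2\sigma^2)$.

*Proof of Theorem 4.2.* **(a)** The two systems of Section 5.1 have the same data law. By (5.1), the risk is at least $c\min\{1,r_1\}$ for either loss, also when $\sigma=0$.

If $L>n_*/8$, then $r_1\ge cr_2$ by (A.3), and we are done. Otherwise, for $0\le j<N=\lfloor T/n_*\rfloor$, set
$$\theta_j(z)=c_1r_2\,\chi(z/n_*-j),\qquad A^{[j]}(t)=\exp\big(\Omega+(\theta_j(Tt+1)-\theta_j(Tt))Q\big).$$
By (A.3), the $i$th derivative of $\theta_j(Tt+1)-\theta_j(Tt)$ is $O((T/n_*)^{i-\beta})$. So $A^{[j]}$ is bounded in $C^\beta$. Its propagator from time $0$ is the orthogonal matrix $\exp(k\Omega+\theta_j(k)Q)$.

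The trajectory differs from the base trajectory by at most $c_1r_2$, and only at $O(n_*)$ times. Thus the system lies in $\mathcal S_\beta(L)$, and its divergence from the base law is at most $Cc_1^2\log T$. This is at most $c_0\log N$ for small $c_1$.

The set where $\theta_j=c_1r_2$ contains a multiple $k$ of $L$. At that time the $j$th propagator has the eigenvalue $e^{ic_1r_2}$, while all the others equal $\mathrm{Id}$. The risk is therefore at least $cr_2$ for either loss.

**(b)** By (a) we may assume $r_3>r_2$, so $L$ exceeds a positive power of $T$. Consider the system of Section 5.2.

Let $V(z)$ have the columns $\mathbf n$ and $e_2\pm i\,\mathbf n\times e_2$. It diagonalizes $A(z/T)$, whose eigenvalues are $1$ and $e^{\pm iK_1\langle s\rangle/L}$. Work on the complex neighborhood of $[0,T]$ of radius $K_1T/(4L)$, where $|\operatorname{Im}s|\le\frac14$. There $V^{\pm1}$ are bounded and analytic, the gaps are at least $c/L$, and $V'=O(LT^{-1}|\langle s\rangle|^{-2})$. Hence
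$$V(z+1)^{-1}A(z/T)V(z)=\Lambda(z)+O(LT^{-1}|\langle s\rangle|^{-2}),$$
with $\Lambda$ the diagonal matrix of eigenvalues. By Lemma A.3, the vectors $w_k=V(k)W(k)e_1$ satisfy
$$w_k=\mathbf n(k)+O(L^2T^{-1}\langle s(k)\rangle^{-2}),\qquad\operatorname{dist}(A_kw_k,\mathbb Cw_{k+1})=O(T^{-10}).$$

Let $v_k$ and $v_k'$ be the solutions starting from $\mathbf n(0)$ and $e_2$. They are orthonormal. Since $\langle s(0)\rangle\asymp L$ and the $A_k$ are isometries, $\operatorname{dist}(v_k,\mathbb Cw_k)=O(1/T)$ for all $k$. Consequently
$$\operatorname{dist}(v_k,\mathbb R\mathbf n(k))=o(1),\qquad\operatorname{dist}(v_k,\mathbb Re_3)\le C\langle s(k)\rangle^{-1}. \tag{A.9}$$

Take $\eta=c_1r_3$. Use the trajectory $x=v+v'$ for $A$, and $\tilde x=G\big(v/(1+\eta)+v'\big)$ for $\widetilde A=GAG^{-1}$. Then
$$\tilde x_k-x_k=-\frac\eta{1+\eta}(\mathrm{Id}-e_3e_3^{\mathsf T})v_k+\eta\,e_3e_3^{\mathsf T}v'_k.$$
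Orthonormality gives $|e_3^{\mathsf T}v_k'|\le\operatorname{dist}(v_k,\mathbb Re_3)$. By (A.9),
$$\sum_k|\tilde x_k-x_k|^2\le C\eta^2T/L=Cc_1^2.$$
At $k=\lfloor T/2\rfloor$ we have $M_{k,0}e_3=-v_k+O(1/L)=\pm e_1+o(1)$. Hence
$$|(\widetilde M_{k,0}-M_{k,0})e_3|=\frac\eta{1+\eta}\big|(\mathrm{Id}-e_3e_3^{\mathsf T})M_{k,0}e_3\big|\ge\frac\eta2.$$

It remains to check excitation. Take an interval of $\ell\le L$ points, starting at $a$, on which the rotation angle is at least $K_1/\ell$. On it, $x_{a+m}=A_a^mx_a+O(L^2/T)$. By (A.9), the axial and transverse parts of $x_a$ both have length $1+o(1)$. Summing geometric series, including those of the padded blocks, gives
$$\frac1\ell\sum x_kx_k^{\mathsf T}\succeq\big(\tfrac12-C_d/K_1-o(1)\big)\mathrm{Id}\succeq\tfrac14\mathrm{Id}. \tag{A.10}$$
The same holds for $\tilde x=x+O(\eta)$. Taking $\ell=L$ shows that both systems lie in $\mathcal S_\beta(L)$. For small $c_1$, the two-point bound proves (b).

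**(c)** The lower bound was shown in (a). For the upper bound, return the propagators of any member of the class that reproduces the data. The matrices of this system satisfy $(\widetilde A_k-A_k)x_k=0$.

Let $K_2$ be given by Lemma A.8 below. If $K_2L>T$, the claim is trivial. Otherwise, apply that lemma to the Taylor polynomial of $\widetilde A-A$ on windows of $K_2L$ points. This gives $\|\widetilde A_k-A_k\|\le C(L/T)^\beta$. Telescoping the products bounds the error by $Cr_1$, and the error never exceeds $2R$. ∎

**Lemma A.8.** *For each degree $p$ there is a constant $K_2$ with the following property. If $|J|\ge K_2\ell$ and all subintervals of $J$ with $\ell$ points are exciting, then every matrix polynomial $D$ of degree at most $p$ satisfies*
$$\sum_{k\in J}|D(k)x_k|^2\ge\frac\ell{4R}\max_J\|D\|^2.$$

*Proof.* Let $k_0$ maximize $\|D\|$ on $J$, and take a subinterval of $\ell$ points containing $k_0$. On it, $\|D(k)-D(k_0)\|\le C\|D(k_0)\|/K_2$. By (2.2), the root mean square of $|D(k_0)x_k|$ there is at least $R^{-1/2}\|D(k_0)\|$. Since $|x_k|\le R^2$, the claim holds for large $K_2$. ∎

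### A.3. Proof for systems with crossings

*Proof of Theorem 4.6.* **Lower bound.** By (5.2), the risk is at least $cT^{(1-\beta)/2}$.

Next take the two systems from the proof of Theorem 4.2(b), with $L=\lfloor T^{1/2-5\epsilon}\rfloor$. On an interval $J$ at distance $r$ from $T/2$, the rotation angle is at least
$$\omega=\max\{K_1/L,\ r/T\}\ge(\sqrt T+r)/(2T).$$
Put $\ell=\lceil K_1/\omega\rceil\le L$. If $|J|\ge RT/(\sqrt T+r)$ and $R\ge4K_1$, then $|J|\ge\ell$. So at least half of $J$ is covered by disjoint intervals to which (A.10) applies. Both systems therefore lie in $\mathcal C_\beta$. The risk is at least $cT^{-1/4-5\epsilon/2}$, and $\epsilon$ is arbitrary.

**Upper bound.** Since $\mathcal C_\beta\subset\mathcal C_{3/2}$ for $\beta>3/2$, we may assume $1<\beta\le3/2$. Put
$$\eta_0=T^{(1-\beta)/2}\ge T^{-1/4},\qquad\eta=T^\epsilon\eta_0,$$
with $\epsilon$ so small that $\eta\le T^{-2\epsilon}$.

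*Step 1: estimating the trajectory.* Cover the record by blocks of $m=\lfloor T^{1/2-\epsilon}\rfloor$ points, and consider a block $J$ starting at $a$. Group the members of $\mathcal C_\beta$ by rounding $x_a$, $A(a/T)$ and $A'(a/T)$ to precision $T^{-3}$. There are at most $T^C$ groups. Trajectories in one group differ by $O(m(m/T)^\beta)=O(\eta_0)$ on $J$.

Choose one representative trajectory from each group, and let $\hat x$ be the one closest to the data on $J$ in least squares. Compare it with the representative of the true group and apply a Gaussian union bound. With probability at least $1-T^{-3}$,
$$\Big(\frac1m\sum_J|\hat x_k-x_k|^2\Big)^{1/2}\le C\big(\eta_0+\sqrt{\log T/m}\big)=o(\eta). \tag{A.11}$$

To pass to the maximum norm, take any system in the class. Define $f^{(0)}=0$, $f_a^{(i+1)}=x_a$ and
$$f_{k+1}^{(i+1)}=A_af_k^{(i+1)}+\frac{k-a}TA'(a/T)f_k^{(i)}.$$
By Lemma A.2(a),
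$$\max_J|x-f^{(i+1)}|\le CT^{-2\epsilon}\max_J|x-f^{(i)}|+C\eta_0.$$
So $f^{(q)}=x+O(\eta_0)$ on $J$. By induction, $f^{(q)}$ is a sum of terms $\lambda^k$ times vector polynomials of bounded degree, with $\lambda$ ranging over the eigenvalues of $A_a$.

Hence $\hat x-x=f+O(\eta_0)$, where $f$ satisfies
$$\prod_{i=1}^{s}(\mathsf S^h-\lambda_i^h)f=0\qquad\text{for every integer }h.$$
Here $\mathsf S$ is the shift, $s$ is bounded, the $\lambda_i$ may repeat, and $|\lambda_i^h|\asymp1$ for $|h|\le m$. For these $h$ it follows that $|f_k|\le C\sum_{i=1}^s|f_{k+ih}|$.

Average over $1\le|h|\le m/(3s)$, with the sign of $h$ pointing to the longer side of $J$. This gives $\max_J|f|\le Cm^{-1}\sum_J|f|$. A similar averaging is used for Fourier-sparse signals in [3]. By (A.11), with probability at least $1-T^{-2}$, we have $|\hat x_k-x_k|\le\eta/2$ at all times.

The estimator selects any system in $\mathcal C_\beta$ whose trajectory $\tilde x$ is everywhere within $\eta/2$ of $\hat x$, and returns its propagators $\widetilde M$. It returns $0$ if there is none. On the event above, $\max_k|\tilde x_k-x_k|\le\eta$.

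*Step 2: windows of length comparable to $\sqrt T$.* Every interval of $\ell=\lceil R\sqrt T\rceil$ points is exciting. Let $J$ have $n=K_2\ell+1$ points and start at $a$, with $K_2$ from Lemma A.8 for $p=1$. We claim that
$$\|\widetilde M_{k,l}-M_{k,l}\|\le C\eta,\qquad k,l\in J. \tag{A.12}$$

Let $E(k)$ be the affine matrix function minimizing $\sum_J|\tilde x_k-x_k-E(k)x_k|^2$. Lemma A.8 gives $\max_J\|E\|\le C\eta$. The residual $f_k=\tilde x_k-(\mathrm{Id}+E(k))x_k$ is $O(\eta)$. It is orthogonal on $J$ to every sequence $B(k)x_k$ with $B$ affine. Define
$$D_k=\widetilde A_k(\mathrm{Id}+E(k))-(\mathrm{Id}+E(k+1))A_k.$$
A direct computation gives
$$f_{k+1}-\widetilde A_kf_k=D_kx_k. \tag{A.13}$$
In $D_k$, replace $\widetilde A_k-A_k$ by its affine Taylor polynomial, and freeze $\widetilde A_k,A_k$ at time $a$ in the terms containing $E$. This gives an affine function $\bar D$ with
$$D_k-\bar D(k)=O\big((n/T)^\beta+\eta n/T\big)=O(\eta/n).$$

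Let $H=\max_J\|\bar D\|$. Take the inner product of (A.13) with $\bar D(k)x_k$, and sum over $J$ without its last point. By Lemma A.8, the right side is at least $cnH^2-C\eta H$. On the left side, use
$$\bar D(k)x_k=\bar D(k)A_a^{-1}x_{k+1}+O(Hn/T),$$
$$\widetilde A_k^{\mathsf T}\bar D(k)x_k=\widetilde A_a^{\mathsf T}\bar D(k)x_k+O(Hn/T).$$
By orthogonality, the main terms reduce to two boundary terms of size $O(\eta H)$. The remainders contribute $O(\eta Hn^2/T)=O(\eta H)$. Therefore $nH\le C\eta$, and $\sum\|D_k\|\le C\eta$.

For $l\le k$ in $J$, telescoping gives
$$\widetilde M_{k,l}(\mathrm{Id}+E(l))-(\mathrm{Id}+E(k))M_{k,l}=\sum_{l\le i<k}\widetilde M_{k,i+1}D_iM_{i,l}.$$
This proves (A.12) for $l\le k$. The other case follows because the inverses are bounded.

*Step 3: the whole record.* Let $\mathcal T$ be the union of the crossing sets of the two systems. Traverse $[0,T]$ from left to right. At a point $k$ with $\operatorname{dist}(k,\mathcal T)\ge2T^{1/2+6\epsilon}$ and $T-k\ge\sqrt T$, take a long step of $\lfloor\operatorname{dist}(k,\mathcal T)/2\rfloor$. Otherwise take a short step of $\lceil\sqrt T\rceil$. Stop at $T$. Since $\mathcal T$ has at most $2R$ points, there are $O(\log T)$ long steps and $O(T^{6\epsilon})$ short ones.

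Each short step is covered by (A.12). A long step is an interval $Z$ at distance $r\ge T^{1/2+6\epsilon}$ from $\mathcal T$, with $\sqrt T\le|Z|\le Cr$. Both systems are exciting on its subintervals of $L=\lceil RT/r\rceil\le T^{1/2-5\epsilon}$ points. By Corollary A.7, their propagators within $Z$ differ by at most $C(\eta+r^{1-\beta})\le C\eta$.

Telescoping over the steps, with $\|M_{k,l}\|,\|\widetilde M_{k,l}\|\le R$, gives
$$\max_{k,l}\|\widetilde M_{k,l}-M_{k,l}\|\le CT^{6\epsilon}\eta=CT^{7\epsilon+(1-\beta)/2}.$$
The exceptional event contributes at most $2RT^{-2}$ to the risk. Since $\epsilon$ is arbitrary, the theorem follows. ∎
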